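# Querying before Predicting under Dominated Drift: Arbitrarily Slowly Growing Regret from a Vanishing Fraction of the Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stream-based active learning from independent examples whose marginal distribution drifts within an unknown uniformly dominated family, such as a totally bounded one. Suppose the learner may request a label before predicting it, and then makes no mistake on that round. For every VC class and every nondecreasing $g\to\infty$, we give an algorithm that, in expectation, makes at most $g(T)$ more mistakes than the best classifier and requests $o(T)$ labels. It needs no condition on the noise or the disagreement coefficient, and it solves two empirical risk minimization problems per round. Under such drift, the result extends to exactly those classes for which a passive learner can guarantee sublinear regret. Domination cannot be dropped, and $g$ cannot in general be bounded.

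When predictions must come first, $O(\log T)$ mistakes and $O(T/\log T)$ requests suffice for VC classes in the realizable case with a finite family. Under uniform label noise, however, $O(\log T)$ excess mistakes and $o(T)$ requests are incompatible for linear separators in $\mathbb R^6$ under a certain fixed distribution.

## 1 Introduction

Yang (2011) introduced active learning with a marginal distribution that drifts within a totally bounded family. For VC classes with benign noise, that work obtains $o(T)$ excess mistakes in $T$ rounds. It also obtains $o(T)$ label requests, provided the disagreement coefficient is $o(1/\epsilon)$ uniformly over the family. This proviso can fail even for intervals under one distribution. Yang also proposed letting the learner query before predicting, and asked what is achievable for *every* VC class.

Our main result concerns querying before predicting. Let the examples be independent, with marginals in a uniformly dominated family. This condition is weaker than total boundedness. We prove that

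> whenever a learner that sees every label can guarantee regret $o(T)$ for all label distributions, a learner that requests $o(T)$ labels can guarantee regret $g(T)$, however slowly $g$ tends to infinity.

The hypothesis holds for every VC class. In the realizable case, the conclusion bounds the *total* expected number of mistakes by $g(T)$. The regret bound holds on every sequence and at every horizon. The query bound is asymptotic: its rate may depend on the sequence of marginals, but not on the labels.

The algorithm gives random labels to a few early points and adds them to a training set of randomly sampled true examples. Apart from this sampling, it asks for a label only when the empirical risk minimizers disagree. The random labels make such ties rare, and their cost does not depend on how long they are used.

We also show where the result stops. For every family that is not uniformly dominated, some class of VC dimension one forces linearly many mistakes or queries. For linear separators under one known distribution, $g$ cannot be bounded.

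Finally, we return to predicting before querying, where Yang asked whether $O(\log T)$ mistakes and $o(T)$ queries are possible in the realizable case. They are, for every VC class, even under drift among finitely many unknown distributions. We prove that the corresponding statement is false under any positive rate of uniform label noise.

## 2 Definitions and Notation

Let $\mathcal X$ be a standard Borel space and $\mathbb C$ a nonempty set of measurable classifiers $h:\mathcal X\to\{-1,+1\}$. As usual, we assume that the set of tuples on which $\mathbb C$ realizes a given label vector is measurable. We assume a finite VC dimension only where we say so, and then $d\ge1$ is a bound on it.

The pairs $(X_t,Y_t)$ are independent. The point $X_t$ has law $\mathcal D_t$, taken from a family $\mathbb D$, and $\mathbb P(Y_t=+1\mid X_t=x)=\eta_t(x)$. The functions $\eta_t$ are arbitrary and may change with $t$. In the *realizable case*, $Y_t=h^*(X_t)$ for a fixed $h^*\in\mathbb C$.

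On round $t$ the learner sees $X_t$. There are three protocols.

- A *query-first* learner either requests $Y_t$ and outputs it, or predicts and receives no feedback.
- A *predict-first* learner predicts, and may then request $Y_t$.
- A *passive* learner is a predict-first learner that requests every label.

Let $\bar M_T$ and $\bar Q_T$ be the expected numbers of mistakes and requests in the first $T$ rounds. The *regret* is $\bar M_T-L_T^*$, where
$$L_T^*=\mathbb E\min_{h\in\mathbb C}\sum_{t\le T}\mathbb I[h(X_t)\ne Y_t].$$
The regret is at least Yang's *excess number of mistakes* $\bar M_T-\bar M_T^*$, where $\bar M_T^*=\inf_h\sum_{t\le T}\mathbb P(h(X_t)\ne Y_t)$. As in Yang (2011, Section 6), the comparator is charged on all rounds, including the queried ones.

We write $\mathcal D(f)=\int f\,d\mathcal D$ and $\|\mathcal D-\mathcal D'\|=\sup_A(\mathcal D(A)-\mathcal D'(A))$. A smallest $\epsilon$-cover of $\mathbb D$ in this distance is denoted $\mathbb D_\epsilon$. The family is *totally bounded* if all these covers are finite. Throughout, $\xi_1,\xi_2,\ldots$ are independent uniform signs, independent of the data. For a finite set $B$ of rounds, put
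$$\rho(B)=\mathbb E\sup_{h\in\mathbb C}\sum_{t\in B}\xi_th(X_t).$$
By Jensen's inequality, $\rho$ is monotone in $B$.

We use two standard facts about classes of VC dimension at most $d$.

**(F1)** (Dudley, 1978; Haussler, 1995) For a universal constant $\kappa$ and any points $x_1,\dots,x_n$, we have $\mathbb E\sup_h\sum_i\xi_ih(x_i)\le\kappa\sqrt{dn}$. Under any distribution, the class has an $\epsilon$-cover of size $\epsilon^{-O(d)}$ for $\epsilon\le1/2$.

**(F2)** (Haussler, Littlestone, and Warmuth, 1994) Consider the label vectors that the class induces on a finite sequence of points, and join two vectors when they differ in exactly one coordinate. This graph has at most $d$ times as many edges as vertices.

### 2.1 Assumptions

**Assumption 1** (uniform domination). *There is a probability measure $\mu$ such that, for every $\delta>0$, some $K<\infty$ satisfies $\mathcal D(A)\le K\mu(A)+\delta$ for all $\mathcal D\in\mathbb D$ and all measurable $A$.*

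This is equivalent to the generalized smoothness of Blanchard, Shetty, and Rakhlin (2026). It holds for every totally bounded family: let $\mu$ be the mixture, with weights $2^{-j}$, of the averages of the covers $\mathbb D_{1/j}$. It also holds for any family with uniformly bounded densities with respect to a probability measure. The learner knows neither $\mathbb D$ nor $\mu$.

Under Assumption 1, each $\mathcal D_t$ has a density $p_t$ with respect to $\mu$. Taking $A=\{p_t>K\}$ gives
$$\int(p_t-K)_+\,d\mu\le\delta.\tag{1}$$

**Assumption 2.** $\rho(\{1,\dots,T\})=o(T)$.

By (F1), this holds for every VC class and every sequence of marginals.

## 3 Related Work

**Stream-based active learning.** Yang (2011) analyzes CAL (Cohn, Atlas, and Ladner, 1994) and its noise-tolerant variant (Dasgupta, Hsu, and Monteleoni, 2007) under drift. Huang, Salgia, and Zhao (2019) obtain bounded regret on i.i.d. streams under Tsybakov noise. The query bounds of these disagreement-based methods depend on the disagreement coefficient. For pool-based learning without noise, Balcan, Hanneke, and Vaughan (2010) and Hanneke (2012) obtain asymptotic savings for all VC classes.

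Hanneke and Yang (2021) study the predict-first trade-off between mistakes and queries for general VC classes on i.i.d. streams. We claim no priority for the i.i.d. realizable case of Yang's question. That case can also be derived from the sequential covers of Wu and Szpankowski (2026) and the sampling rule of Castro, Hellström, and van Erven (2023). We use that rule in Section 5, where our contribution is the treatment of drift.

**Passive learning with constrained distributions.** Blanchard, Shetty, and Rakhlin (2026) show that Assumption 1 characterizes the families under which all VC classes admit sublinear regret against adaptive adversaries. Their learners see every label. For independent data, we show that the same families permit a much stronger guarantee in the query-first protocol. Our Theorem 4 adapts their converse.

**Abstention.** Sayedi, Zadimoghaddam, and Blum (2010) trade mistakes against abstentions. Neu and Zhivotovskiy (2020) use abstention to obtain horizon-independent regret for finite classes. Goel, Hanneke, Moran, and Shetty (2023) consider i.i.d. streams with adversarial injections, on which abstention is free. See also Yu and Blanchard (2026), Blanchard, Edelman, Goel, Narayanan, and Yu (2026), and Montasser (2026). In our setting there is no fixed clean distribution, every query is counted, and unqueried rounds give no feedback.

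**Techniques.** Training on randomly labeled points is an established way to obtain oracle-efficient passive learners (Haghtalab, Han, Shetty, and Yang, 2022; see also Block, Dagan, Golowich, and Rakhlin, 2022). Buzaglo and Hazan (2026) and Voitovych, Block, Rakhlin, and Shetty (2026) give recent oracle-efficient passive learners. We use the perturbation to break ties, in the spirit of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Random sampling of labels comes from label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz, 2005).

The lower bound in Section 6 combines two earlier ideas. One is a class that is hard near a dense set of targets (Balcan et al., 2010). The other is the second-moment method for detecting a hidden set (Arias-Castro, Candès, Helgason, and Zeitouni, 2008), which we adapt to adaptive queries.

## 4 Querying before Predicting

For a finite multiset $S$ of labeled examples, let $\mathrm{err}(h;S)$ be the number that $h$ misclassifies, and let $\Psi(S)=\min_{h\in\mathbb C}\mathrm{err}(h;S)$. Let $\mathrm{TIE}(S)$ be the set of points on which two minimizers disagree. Since errors are integers,
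$$\Psi(S+(x,y))-\Psi(S)=\begin{cases}0&\text{if some minimizer for }S\text{ labels }x\text{ as }y,\\1&\text{otherwise.}\end{cases}\tag{2}$$
Thus $x\in\mathrm{TIE}(S)$ exactly when $\Psi(S+(x,+1))=\Psi(S+(x,-1))$. Otherwise the smaller value identifies the common label. Two empirical risk minimizations therefore settle both questions.

**Stages.** Fix a nondecreasing unbounded $g:\mathbb N\to[0,\infty)$. Choose sampling rates $\epsilon_k\in(0,1]$ tending to $0$. Choose numbers $c_k>0$ such that
$$\tfrac12\,\mathbb E\sup_h\sum_{i\le n}\xi_ih(x_i)\le c_k\qquad\text{for all }n\le2^{k+1}\text{ and all }x_1,\dots,x_n.$$
The choices $\epsilon_k=1/k$ and $c_k=2^k$ are valid for every $\mathbb C$. The *stage* $k(t)$ of round $t$ is the largest $k\ge1$ with
$$2^{k+1}\le t\qquad\text{and}\qquad\sum_{j=1}^kc_j/\epsilon_j\le g(t),$$
or $0$ if there is no such $k$. It is nondecreasing and tends to infinity.

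**Decoys.** For $i\ge1$, let $B_i=\{2^i,\dots,2^{i+1}-1\}$. Independently for each $i$, order $B_i$ uniformly at random and draw $J_i$ uniformly from $\{0,\dots,2^i-1\}$. Let $I_i$ consist of the first $J_i$ indices in that order. The decoys of stage $k$ are the randomly labeled examples
$$Z_k=\{(X_s,\xi_s):s\in I_1\cup\dots\cup I_k\}.$$
All these points arrive before stage $k$ begins. We call the following algorithm Decoy CAL.

**DCAL.** On round $t$, with $k=k(t)$:

1. If $k=0$, request $Y_t$ and go to the next round.
2. If $t$ is the first round of stage $k$, set $S\leftarrow Z_k$.
3. Draw an independent $a_t\sim\mathrm{Bernoulli}(\epsilon_k)$.
4. If $a_t=1$ or $X_t\in\mathrm{TIE}(S)$, request $Y_t$.
5. Otherwise, predict the label that all minimizers for $S$ give to $X_t$.
6. If $a_t=1$, set $S\leftarrow S+(X_t,Y_t)$.

Write $S_t$ for the value of $S$ in Step 4. A label requested only because of a tie is not stored. This keeps the true examples in $S_t$ independent of the decoys.

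**Theorem 1.** *For every $\mathbb C$, every fixed sequence $(x_t,y_t)$, and every $T$, the expected number of mistakes of DCAL in the first $T$ rounds is at most*
$$\min_{h\in\mathbb C}\sum_{t\le T}\mathbb I[h(x_t)\ne y_t]+g(T).$$
*In particular, $\bar M_T-L_T^*\le g(T)$.*

*Proof.* Fix $h$ attaining the minimum. Fix a stage $k\ge1$, and let $R$ be its set of rounds up to time $T$. For $t\in R$, let $e_t$ indicate that every minimizer for $S_t$ misclassifies $(x_t,y_t)$. A mistake requires $e_t=1$.

By (2), round $t$ increases $\Psi(S)$ by exactly $a_te_t$. The final value of $\Psi(S)$ is at most the error of $h$ on the final $S$. Hence
$$\sum_{t\in R}a_te_t\le\mathrm{err}(h;Z_k)-\Psi(Z_k)+\sum_{t\in R}a_t\,\mathbb I[h(x_t)\ne y_t].$$
Condition on the indices of the decoys. Since $\mathbb I[h'(x)\neq\xi]=(1-\xi h'(x))/2$, the expectation of $\mathrm{err}(h;Z_k)-\Psi(Z_k)$ is $\frac12\mathbb E\sup_{h'}\sum_s\xi_sh'(x_s)\le c_k$, where $s$ ranges over those indices. Also, $a_t$ is independent of $e_t$. Taking expectations and dividing by $\epsilon_k$ gives
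$$\mathbb E\sum_{t\in R}e_t\le c_k/\epsilon_k+\sum_{t\in R}\mathbb I[h(x_t)\ne y_t].$$
Stage $0$ has no mistakes. Sum over $1\le k\le k(T)$ and use the definition of $k(T)$. □

### 4.1 Learning with a Fixed Distribution

It remains to bound the number of ties. The next lemma holds for an arbitrary initial sample, which is why no noise condition will be needed.

**Lemma 1.** *Fix a finite labeled sample $S$ and points $x_1,\dots,x_n$. Let $S^j=S+(x_1,\xi_1)+\dots+(x_j,\xi_j)$. Then*
$$\sum_{j=0}^{n-1}\mathbb P\big(x_{j+1}\in\mathrm{TIE}(S^j)\big)\le\mathbb E\sup_{h\in\mathbb C}\sum_{j=1}^n\xi_jh(x_j).$$

*Proof.* Call the left side $u$ and the right side $v$. By (2), adding a randomly labeled point leaves $\Psi$ unchanged at a tie. Otherwise it increases $\Psi$ by $1$ with probability $1/2$. So $\mathbb E[\Psi(S^n)-\Psi(S)]=(n-u)/2$.

The minimum of a sum is at least the sum of the minima. Therefore
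$$\mathbb E[\Psi(S^n)-\Psi(S)]\ge\mathbb E\min_h\sum_j\mathbb I[h(x_j)\ne\xi_j]=(n-v)/2.$$
Hence $u\le v$. □

For rounds with $k(t)\ge1$, define the nonrandom function $f_t(x)=\mathbb P(x\in\mathrm{TIE}(S_t))$. Since $X_t$ is independent of $S_t$,
$$\mathbb P(\text{request }Y_t)\le\epsilon_{k(t)}+\mathcal D_t(f_t).\tag{3}$$
Let $\pi_i$ be the average of $\mathcal D_s$ over $s\in B_i$. Let $\pi_i'$ be the average over the random nonempty set $B_i\setminus I_i$. Put
$$\alpha_i=2^{-i}\rho(B_i)+\mathbb E\|\pi_i-\pi_i'\|.$$
This number does not depend on the label distributions.

**Lemma 2.** *For any marginals and label distributions, $\pi_i(f_t)\le\alpha_i$ whenever $1\le i\le k(t)$.*

*Proof.* Write $S_t$ as $S'$ plus the decoys from $B_i$. The sample $S'$ consists of decoys from other blocks and true examples from rounds after $B_{k(t)}$, selected by independent coins. It is therefore independent of the points, signs and ordering of $B_i$, and of $J_i$.

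Let $\sigma$ be the index in position $J_i+1$ of the ordering. Apply Lemma 1 conditionally on $S'$, the ordering and the points of $B_i$. Since $J_i$ is uniform,
$$\mathbb P(X_\sigma\in\mathrm{TIE}(S_t))\le2^{-i}\rho(B_i).$$
Given $I_i$ and $S_t$, the index $\sigma$ is uniform on $B_i\setminus I_i$, and $X_\sigma$ has law $\pi_i'$. The left side thus equals $\mathbb E\,\pi_i'(\mathrm{TIE}(S_t))$. This is at least $\pi_i(f_t)-\mathbb E\|\pi_i-\pi_i'\|$. □

**Theorem 2.** *Let $\mathbb C$ have VC dimension at most $d$, and let $\mathbb D=\{P\}$. Run DCAL with $c_k=\kappa\sqrt{d2^k}$ and $\epsilon_k=\min\{1,\sqrt{d/2^k}\}$. There is a universal constant $C$ such that, for all $P$, all label distributions and all $t$ with $g(t)>0$,*
$$\mathbb P(\text{request }Y_t)\le C\sqrt{d/\min\{g(t),t\}}.$$

*Proof.* The choice of $c_k$ is valid by (F1). Here $\pi_i=\pi_i'=P$. If $k=k(t)\ge1$, then (3), Lemma 2 with $i=k$, and (F1) bound the probability by $(1+\kappa)\sqrt{d/2^k}$.

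For a universal $C_1\ge2$, we have $\sum_{j\le k}c_j/\epsilon_j\le C_1\max\{2^k,d\}$ for all $k$. Let $z=\min\{g(t),t\}$. If $z\ge2C_1d$, it follows that $k(t)\ge1$ and $2^{k(t)}\ge z/(2C_1)$, which gives the claim. If $z<2C_1d$, the claim is trivial for large enough $C$. □

### 4.2 Learning with a Drifting Distribution

Under drift, Lemma 2 controls ties only under the distributions of a very short prefix of the stream. A compactness argument carries this control to later rounds.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, as they do when $\mathbb D$ is totally bounded and $\mathbb C$ is a VC class. For every nondecreasing unbounded $g\ge0$, DCAL satisfies*
$$\bar M_T-L_T^*\le g(T)\ \text{ for all }T,\qquad\text{and}\qquad\sup_{\eta_1,\eta_2,\ldots}\bar Q_T=o(T).$$
*The rate in the second bound may depend on $\mathbb C$, on the parameters of the algorithm, and on the sequence $(\mathcal D_t)$.*

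*Proof.* The first bound is Theorem 1. We prove the second in two steps.

*Step 1: $\alpha_i\to0$.* Monotonicity of $\rho$ and Assumption 2 give $2^{-i}\rho(B_i)\to0$. Fix $\delta>0$, take $K$ as in (1), and let $\tilde p_s=\min\{p_s,K\}$. Then
$$\|\pi_i-\pi_i'\|\le\delta+\int\Big|\operatorname*{avg}_{s\in B_i}\tilde p_s-\operatorname*{avg}_{s\in B_i\setminus I_i}\tilde p_s\Big|\,d\mu.$$
Given its size $n$, the set $B_i\setminus I_i$ is a uniform sample without replacement from $B_i$. At each point, the integrand therefore has conditional second moment at most $K^2/n$. Since $n$ is uniform on $\{1,\dots,2^i\}$, we have $\mathbb E\,n^{-1/2}\le2\cdot2^{-i/2}$. Hence
$$\mathbb E\|\pi_i-\pi_i'\|\le\delta+2K2^{-i/2}.$$
Let $i\to\infty$ and then $\delta\to0$.

*Step 2: ties have vanishing frequency.* We claim that
$$\sup_{\eta_1,\eta_2,\ldots}\ 2^{-j}\sum_{t\in B_j}\mathcal D_t(f_t)\to0\qquad\text{as }j\to\infty.\tag{4}$$
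Suppose not. Then there are $c>0$ and infinitely many $j$, each with its own choice of label distributions, for which the average exceeds $c$. For these $j$ and these choices, let $F_j=2^{-j}\sum_{t\in B_j}f_t$.

The $F_j$ take values in $[0,1]$. Along a subsequence, they converge weakly in $L^2(\mu)$ to a function $F$ with values in $[0,1]$. They are uniformly bounded and $L^2(\mu)$ is dense in $L^1(\mu)$, so $\int F_jp\,d\mu\to\int Fp\,d\mu$ for every $p\in L^1(\mu)$.

For fixed $i$, Lemma 2 gives $\pi_i(F_j)\le\alpha_i$ as soon as $k(2^j)\ge i$. Passing to the limit,
$$\pi_i(F)\le\alpha_i\qquad\text{for every }i.$$
In particular, we may now take $i=j$. Fix $\theta>0$ and let $E=\{F>\theta\}$. Markov's inequality gives $\pi_j(E)\le\alpha_j/\theta$. For $\delta$ and $K$ as in (1),
$$\mathcal D_t(f_t)\le\mathcal D_t(E)+\delta+K\int_{E^c}f_t\,d\mu.$$
Averaging over $t\in B_j$ yields
$$c\le\alpha_j/\theta+\delta+K\int_{E^c}F_j\,d\mu.$$
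Along the subsequence, the right side tends to $\delta+K\int_{E^c}F\,d\mu\le\delta+K\theta$. Choose $\delta<c/2$ and then $\theta$ with $K\theta<c/2$. This is a contradiction, so (4) holds.

Stage $0$ is finite and $\epsilon_{k(t)}\to0$. Summing (3) over the blocks that meet $\{1,\dots,T\}$ and applying (4) completes the proof. □

### 4.3 Necessity of the Assumptions

Under Assumption 1, Theorem 3 covers every class for which sublinear regret is possible at all.

**Corollary 1.** *Fix any $\mathbb C$ and any sequence of marginals from a family satisfying Assumption 1. The following are equivalent, where each learning guarantee is required for all label distributions.*

1. *Some passive learner, which may know the marginals, has regret at most $o(T)$.*
2. *Assumption 2 holds.*
3. *For every nondecreasing unbounded $g\ge0$, DCAL has regret at most $g(T)$ and $\bar Q_T=o(T)$.*
4. *Some predict-first learner has regret at most $o(T)$ and $\bar Q_T=o(T)$.*

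*Proof.* If $\eta_t\equiv1/2$, every passive learner has $\bar M_T=T/2$, while $L_T^*=(T-\rho(\{1,\dots,T\}))/2$. So 1 implies 2. Theorem 3 shows that 2 implies 3. Given 3, run DCAL with $g(T)=\sqrt T$ and make an arbitrary prediction before each request. This adds at most $\bar Q_T$ mistakes, which gives 4. Finally, 4 implies 1 by ignoring the extra labels. □

Statement 4 removes the conditions on the noise and on the disagreement coefficient from Theorems 2 and 7 of Yang (2011), with a different algorithm. We next show that Assumption 1 is the weakest condition on $\mathbb D$ under which all VC classes can be handled.

**Theorem 4.** *If $\mathbb D$ violates Assumption 1, there is a class of VC dimension at most one with the following property. For every learner, even one that knows $\mathbb D$, some realizable problem with marginals in $\mathbb D$ has $\limsup_T(\bar M_T+\bar Q_T)/T>0$.*

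*Proof.* There is a $\delta\in(0,1]$ for which no finite measure $\lambda$ satisfies $\mathcal D(A)\le\lambda(A)+\delta$ for all $\mathcal D\in\mathbb D$ and all $A$. Otherwise a normalized mixture of such measures for $\delta=1,1/2,1/3,\ldots$ would satisfy Assumption 1. We may therefore choose $P_j\in\mathbb D$ and sets $A_j$ recursively so that
$$P_j(A_j)>\delta+\frac{2^{j+1}}\delta\sum_{i<j}P_i(A_j).$$
Then $P_i(A_j)\le\delta2^{-j-1}$ for $i<j$. The sets $E_j=A_j\setminus\bigcup_{l>j}A_l$ are disjoint, and $P_j(E_j)\ge\delta/2$.

For $b\in\{0,1\}^{\mathbb N}$, define a path in the binary tree by $v_1=1$ and $v_{t+1}=2v_t+b_t$. Let $h_b$ be positive exactly on those sets $E_{v_t}$ with $b_t=1$. Suppose two points are positive under the same $h_b$. Any classifier in the class that is positive on the deeper point is then positive on the other. So no pair is shattered.

Draw $b$ uniformly, and take $h^*=h_b$ and $\mathcal D_t=P_{v_t}$. Let $G_t$ be the event that none of $X_1,\dots,X_{t-1}$ lies in $\bigcup_{l\ge2^{t-1}}E_l$. Since $v_s<2^{t-1}$ for $s<t$, we have $\mathbb P(G_t^c)\le t\,2^{-2^{t-1}}$, which is summable.

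The bit $b_t$ is independent of $(b_1,\dots,b_{t-1},X_1,\dots,X_t)$. On $G_t$, these variables determine $Y_1,\dots,Y_{t-1}$. So on $G_t\cap\{X_t\in E_{v_t}\}$, the label $Y_t$ is a fair coin given everything the learner has seen. The learner then queries or errs with conditional probability at least $1/2$. Thus $\mathbb E_b[\bar M_T+\bar Q_T]\ge\delta T/4-O(1)$. The reverse Fatou lemma supplies a fixed $b$ with the stated property. □

## 5 Predicting before Querying in the Realizable Case

A predict-first learner cannot make fewer mistakes than the best passive learner. For a totally bounded family, define
$$\Gamma_T=\int_0^1\min\{T,\ d|\mathbb D_\epsilon|/\epsilon\}\,d\epsilon.$$
We have $\Gamma_T\le T$, and $\Gamma_T=o(T)$ by dominated convergence.

**Theorem 5.** *Let $\mathbb C$ have VC dimension at most $d$. There is a predict-first learner, depending only on $\mathbb C$, such that for every totally bounded $\mathbb D$ and every realizable problem with marginals in $\mathbb D$,*
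$$\bar M_T\le88\,\Gamma_T\qquad\text{and}\qquad\bar Q_T\le\frac{CT}{\log_2(2T/\Gamma_T)},$$
*where $C$ is a universal constant.*

For finite $\mathbb D$, the mistake bound is $O(d|\mathbb D|\log T)$. If $|\mathbb D_\epsilon|=O(\epsilon^{-m})$ with $m>0$, it is $O(d^{1/(m+1)}T^{m/(m+1)})$. This removes the factor $\log^2T$ from Theorem 3 of Yang (2011) and matches the dependence on $T$ in Theorem 4 there. In both cases $\bar Q_T=O(T/\log T)$.

*Proof.* We construct a distribution over label sequences, bound its logarithmic loss, and then turn it into a learner.

*The distribution.* Give each round an independent uniform color $\chi_t\in\{1,2,3\}$. Given labels $y_1,\dots,y_{t-1}$, let $V_t$ be the set of classifiers consistent with the earlier rounds of color 1. Let $R_t$ be the sequence of earlier points of color 2. Write $\Pi(V,R)$ for the number of label vectors that $V$ induces on $R$. Set
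$$q_t(y)=\frac{\Pi(\{h\in V_t:h(X_t)=y\},R_t)}{\Pi(V_t,R_t+X_t)},$$
or $q_t(y)=1/2$ if $V_t$ is empty. The two values sum to one. Given the points and colors, these conditional probabilities define a distribution $q$ on label sequences.

*Its loss.* From now on, evaluate all these quantities on the true labels, so that $h^*\in V_t$. Put
$$l_t=-\log_2q_t(Y_t),\qquad\phi_t=\log_2\Pi(V_t,R_t),\qquad\Delta_t=\log_2\Pi(V_t,R_t+X_t)-\phi_t.$$
According to the color of round $t$, the increment $\phi_{t+1}-\phi_t$ is $\Delta_t-l_t$, or $\Delta_t$, or $0$. Since $\phi_1=0\le\phi_{T+1}$, we get $\sum_{t\le T}\mathbb E\,l_t\le2\sum_{t\le T}\mathbb E\Delta_t$.

Define
$$u(V,R,x)=1-\frac{\Pi(V,R)}{\Pi(V,R+x)}\in[0,\tfrac12],\qquad u_t=u(V_t,R_t,\cdot),\qquad\gamma_t=\mathbb E\,\mathcal D_t(u_t).$$
On $[0,1/2]$ we have $-\log_2(1-u)\le2u$, so $\mathbb E\Delta_t\le2\gamma_t$.

In the graph of (F2) for $V_t$ on $R_t$, the number of edges along the coordinate of $X_s$ is $\Pi(V_t,R_t)-\Pi(V_t,R_t-X_s)$. Therefore
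$$\sum_{s<t:\,\chi_s=2}u(V_t,R_t-X_s,X_s)\le d.$$
Exchanging colors 2 and 3 on round $s$ preserves the joint law and leaves $V_t$ unchanged. Given $\chi_s=3$, the point $X_s$ is independent of $u_t$. Taking expectations term by term gives
$$\mathbb E\sum_{s<t:\,\chi_s=3}\mathcal D_s(u_t)\le d.\tag{5}$$

Fix $\epsilon\in(0,1]$, and group the rounds by the nearest member of $\mathbb D_\epsilon$. Let $n_t$ be the number of earlier rounds in the group of $t$. Each such round $s$ satisfies $\mathcal D_t(u_t)\le\mathcal D_s(u_t)+\epsilon$. Suppose $n_t\ge1$. By Chebyshev's inequality, at least $n_t/6$ of these rounds have color 3, except with probability at most $8/n_t$. With (5), this yields
$$\gamma_t\le\epsilon+6d/n_t+4/n_t\le\epsilon+10d/n_t.$$
So $\gamma_t>11\epsilon$ forces $n_t<d/\epsilon$, which holds for at most $2d|\mathbb D_\epsilon|/\epsilon$ rounds. Integrating over $\epsilon$ gives $\sum_{t\le T}\gamma_t\le22\Gamma_T$. Hence $\sum_{t\le T}\mathbb E\,l_t\le88\Gamma_T$.

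*The learner.* On round $t$, condition $q$ on the labels requested so far, and predict the more probable value of the $t$-th label. Let $r_t\le1/2$ be the probability of the other value. Following Castro et al. (2023), request $Y_t$ with probability $1/\log_2(1/r_t)$, interpreted as $0$ if $r_t=0$.

Charge each request the negative base-2 logarithm of the conditional probability of the observed label. The charges sum to $-\log_2$ of the $q$-probability of all requested labels. This is at most $\sum_{t\le T}l_t$.

On a mistake, the true label has conditional probability $r_t>0$, so the expected charge is $1$. This proves the bound on $\bar M_T$. For any $\theta\in(0,1)$, a request with $r_t>\theta$ is charged at least $\theta$. Thus
$$\bar Q_T\le T/\log_2(1/\theta)+88\Gamma_T/\theta.$$
Take $\theta=\sqrt{\Gamma_T/(2T)}$. □

## 6 Lower Bounds for Linear Separators

We now show that $g$ in Theorem 3 cannot be bounded, and that the logarithmic case of Theorem 5 does not survive noise. Both statements hold even when all constants may depend on the target.

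Let $\mathbb C$ consist of the classifiers $h_f$ on $\mathbb R^6$, where $f$ is affine and $h_f(x)=+1$ exactly when $f(x)>0$. The points are i.i.d. with law $P$. Each label is $h^*(X_t)$, flipped independently with probability $\nu\in[0,1/2)$.

Let $\bar N_T(h^*)$ be the expected number of *unqueried* rounds $t\le T$ on which the prediction differs from $h^*(X_t)$. Put $\psi(T)=1$ if $\nu=0$, and $\psi(T)=\ln T$ if $\nu>0$.

**Theorem 6.** *There is a distribution $P$ on $\mathbb R^6$ with the following property. Fix $\nu\in[0,1/2)$ and a query-first or predict-first learner, which may know $P$ and $\nu$. If $\bar Q_T=o(T)$ for every $h^*\in\mathbb C$, then for some $h^*\in\mathbb C$,*
$$\limsup_{T\to\infty}\bar N_T(h^*)/\psi(T)=\infty.$$
*For this target, the following hold.*

*(a) If $\nu=0$, then $\bar M_T$ is unbounded.*

*(b) If $\nu>0$ and the learner is predict-first, then $\bar M_T-\bar M_T^*$ is not $O(\log T)$. In contrast, a passive learner that knows $P$ and $\nu$ achieves $O(\log T)$ for every target.*

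*Proof.* We show that every separator with rational coefficients is close to a hard target, and then apply the Baire category theorem.

*Step 1: the distribution.* Enumerate the hyperplanes with rational coefficients as $H_1,H_2,\ldots$. For each such $H$, fix an affine bijection $A_H:\mathbb R^5\to H$. Let $P_H$ be the law of $A_H(a,b,a^2,ab,b^2)$, where $(a,b)$ is uniform on $[0,1]\times[0,2]$. Set $P=\sum_i2^{-i}P_{H_i}$. Every hyperplane other than $H$ is $P_H$-null, because it pulls back to the zero set of a nonzero polynomial.

The quantity $\bar N_T(h)$ is defined for every measurable target $h$. Coupling two runs gives
$$|\bar N_T(h)-\bar N_T(h')|\le T^2P(h\ne h').\tag{6}$$
Assume, for a contradiction, that $\bar N_T(h)=O(\psi(T))$ for every $h\in\mathbb C$.

*Step 2: hidden strips.* Fix a nonconstant affine $f$ with rational coefficients. Let $H$ be its zero set and $w=P(H)$, so that $1/w$ is an integer. For an integer $q$ and $0\le i,j<q$, consider the strip
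$$\ell_{ij}=\{(a,b):0\le a\le1,\ j<qb-ia<j+1\},$$
identified with its image in $H$. Each strip has $P$-measure $w/(2q)$. Strips with the same $i$ are disjoint, so each point lies in at most $q$ strips. For $i\ne i'$, the intersection of $\ell_{ij}$ and $\ell_{i'j'}$ confines $a$ to an interval of length $2/|i-i'|$. Thus in all cases
$$P(\ell_{ij}\cap\ell_{i'j'})\le\frac1{q\max\{1,|i-i'|\}}.\tag{7}$$

Note that $h_f=-1$ on $H$. For a strip $\ell$, let $h_\ell$ equal $+1$ on $\ell$ and $h_f$ elsewhere. Write $\mathbb P_0$ and $\mathbb P_\ell$ for the laws under targets $h_f$ and $h_\ell$.

Call a round *flagged* if the learner queries, or predicts differently from $h_f$. Under $\mathbb P_0$, the expected fraction $\beta_T$ of flagged rounds up to $T$ tends to zero, by our two assumptions on the learner.

If $\nu=0$, let $r=1$. If $\nu>0$, let $\lambda=(1-\nu)/\nu$ and $r=\lfloor\ln q/(4\ln\lambda)\rfloor$, so that $\lambda^{2r}\le\sqrt q$. Fix an integer $G\ge4$ and put $T=8Grq/w$. Let $F_\ell$ count the flagged rounds $t\le T$ with $X_t\in\ell$. We claim that
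$$q^{-2}\sum_\ell\mathbb P_\ell(F_\ell\ge r)\to0\qquad\text{as }q\to\infty.\tag{8}$$

*Step 3: proof of (8).* If $\nu=0$, the runs under $h_f$ and $h_\ell$ agree until a round in $\ell$ is flagged. So $\mathbb P_\ell(F_\ell\ge1)\le\mathbb E_0F_\ell$. The average over strips is at most $\beta_TT/q=8G\beta_T/w$, which tends to zero.

Now let $\nu>0$. Let $\Lambda_\ell(t)$ be the product of $\lambda^{Y_s}$ over those queried rounds $s\le t$ that are among the first $r$ flagged rounds in $\ell$. Under $\mathbb P_0$, this is a martingale bounded by $\lambda^r$. While fewer than $r$ rounds in $\ell$ have been flagged, it is the likelihood ratio of the learner's observations. Whether round $t$ is flagged is decided before $Y_t$ is seen. Consequently,
$$q^{-2}\sum_\ell\mathbb E_\ell\min\{F_\ell,r\}\le\frac1q\sum_{t\le T}\mathbb E_0\big[W_t\,\mathbb I[t\text{ is flagged}]\big],\tag{9}$$
where $W_t=\frac1q\sum_\ell\Lambda_\ell(t-1)\,\mathbb I[X_t\in\ell]$.

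For two strips $\ell,\ell'$, multiply $\Lambda_\ell(t)\Lambda_{\ell'}(t)$ by the indicator that no point has yet fallen in $\ell\cap\ell'$. The result is a supermartingale, since a point outside the intersection changes at most one factor. Hence, for $t\le T$,
$$\mathbb E_0[\Lambda_\ell(t)\Lambda_{\ell'}(t)]\le1+\sqrt q\,T\,P(\ell\cap\ell').$$
For each pair $i,i'$, we have $\sum_{j,j'}P(\ell_{ij}\cap\ell_{i'j'})\le1$. Together with (7), this gives
$$\sum_{\ell,\ell'}P(\ell\cap\ell')\le q^2,\qquad\sum_{\ell,\ell'}P(\ell\cap\ell')^2\le3+2\ln q.$$
The point $X_t$ is independent of the past, and $T=O(q\ln q)$. So for large $q$,
$$\mathbb E_0W_t^2\le1+q^{-3/2}T(3+2\ln q)\le2.$$
By Cauchy–Schwarz, the right side of (9) is at most $(T/q)\sqrt{2\beta_T}=o(r)$. Markov's inequality now gives (8).

*Step 4: a hard target near $f$.* For large $q$, choose $\ell$ with $\mathbb P_\ell(F_\ell\ge r)\le1/4$. The number of points in $\ell$ up to time $T$ is binomial with mean $4Gr$. By Chebyshev's inequality, it is at least $2Gr$ with probability at least $3/4$. Every unflagged round in $\ell$ counts toward $\bar N_T(h_\ell)$. Therefore
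$$\bar N_T(h_\ell)\ge(2Gr-r)/2\ge Gr/2.$$
When $\nu>0$, the ratio $r/\ln T$ tends to $1/(4\ln\lambda)$ for every fixed $G$. So for either kind of $\nu$ and any integer $n\ge2$, we can choose $G$ and then $q$ such that $T\ge n$ and $\bar N_T(h_\ell)>n\psi(T)$.

Within the rectangle, $\ell_{ij}$ is the set where the quadratic $(qb-ia-j)(j+1-qb+ia)$ is positive. This quadratic is the pullback of an affine function $v$ on $\mathbb R^6$, which is not a multiple of $f$. As $\tau\downarrow0$, the classifier $h_{f+\tau v}$ converges to $h_\ell$ off $H$, and equals it $P$-almost everywhere on $H$. By (6),
$$\bar N_T(h_{f+\tau v})>n\psi(T)\qquad\text{for all sufficiently small }\tau>0.\tag{10}$$

*Step 5: one target for all $n$.* Distinct small values of $\tau$ give distinct hyperplanes. So for all but countably many of them, the zero set of $f+\tau v$ is none of the $H_i$, and is $P$-null. At such a function, (6) and dominated convergence show that $f'\mapsto\bar N_T(h_{f'})$ is continuous. Thus (10) holds throughout a neighborhood of it.

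The rational function $f$ was arbitrary. Hence, for each $n$, the set
$$\{f':\bar N_T(h_{f'})>n\psi(T)\text{ for some }T\ge n\}$$
contains a dense open subset of the space $\mathbb R^7$ of affine functions. By the Baire category theorem, some $f'$ belongs to all these sets. This contradicts the assumption made in Step 1 and proves the main claim.

*Step 6: consequences.* If $\nu=0$, then $\bar M_T\ge\bar N_T(h^*)$, which gives (a). A predict-first learner has $\bar M_T-\bar M_T^*\ge(1-2\nu)\bar N_T(h^*)$, which gives the lower bound in (b).

For the passive bound at a horizon $n$, put a uniform prior on an $n^{-2}$-cover of $\mathbb C$ under $P$. By (F1), the cover has size $n^{O(1)}$. Predict the label with the larger posterior predictive probability.

Suppose first that the target is in the cover. By the chain rule, the expected Kullback–Leibler divergences between the true and predictive label distributions sum to $O(\log n)$. By Pinsker's inequality, each disagreement with the target contributes at least $2(1/2-\nu)^2$. So there are $O(\log n)$ disagreements in expectation. For a general target, the coupling used in (6) adds at most $1$. Restarting with horizons $n=2^{2^j}$ gives $O(\log T)$ at all $T$. □

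## 7 Discussion

For independent data and a learner that queries before predicting, Theorems 3 and 4 give a dichotomy over families of distributions. If the family is uniformly dominated, every VC class can be learned with arbitrarily slowly growing regret and $o(T)$ labels. If it is not, some class of VC dimension one forces linearly many mistakes or queries.

Under noise, it matters that the comparator is charged on queried rounds. The regret against $h^*$ on the unqueried rounds alone is $(1-2\nu)\bar N_T(h^*)$. Theorem 6 shows that with $o(T)$ queries, this quantity cannot in general be kept even to $O(\log T)$. In the realizable case the two ways of counting coincide.

Three questions remain. Theorem 3 gives no query rate that is uniform over all drifting sequences in a family, and it would be useful to find the best such rate for a given $g$. We do not claim that the rate in Theorem 2 is optimal. Finally, Lemma 2 uses the independence of the early points from the later stream, and our results do not cover marginals that are chosen in response to past data.
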